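# SIZE-INDEPENDENT CONVERGENCE RATES IN OPTIMAL SEARCH FOR A MOVING TARGET OF DECAYING VALUE WITH NO TIME INFORMATION

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper asks how many iterations are needed to maximize the expected reward of a search on a network when the routes of the target are known but its timing is not. Hohzaki, Iida and Teramoto found by experiment that their algorithm is insensitive to problem size. We prove this for the number of iterations, provided that on every path the value of each arc is at most $\beta<1$ times that of the preceding arc. As $\beta\to1$, their algorithm needs $\Theta((1-\beta)^{-2}\log(1/\varepsilon))$ iterations to reduce the optimality gap by a factor $\varepsilon$, in the worst case over problems and initial plans. Our main result is that a sequential version multiplies the gap by at most $\beta$ at every iteration, whatever the other data, and that this constant is exact. It follows that a plan with relative error $\varepsilon$ can be computed in nearly linear time for fixed $\beta$, with polylogarithmic dependence on $1/\varepsilon$. For values that are only non-increasing, we prove a sublinear rate that depends only on the length of the longest path. The upper bounds for sequential updating also cover Brown's algorithm and the FAB algorithm with exponential detection and divisible effort.

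## 1. Introduction

This paper studies the speed of iterative methods for the optimal search for a moving target. For a target whose position is described at every time, Brown[3] optimized the effort of one period at a time and proved convergence to a plan of maximum detection probability. Washburn[13] extended the method to other criteria as the FAB algorithm. He also gave a bound on the remaining error that can be evaluated during the computation[12]. We know of no a priori bound for these methods that is independent of the target distribution and the detection rates.

Hohzaki, Iida and Teramoto[5] considered a target on a network with no time information. Their Algorithm A0 re-optimizes all arcs simultaneously and then performs a line search. They showed that each iteration improves the expected reward, and they observed that the computational time grows slowly with the number of arcs. In their test problems, values along a path are generated by repeated multiplication by $\beta=0.95$. That number serves only to make the values decrease. We ask whether the observed insensitivity to size is a theorem, and which parameter governs the number of iterations. The answer is that $\beta$ governs it.

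The general theory of coordinate methods does not give this answer. Luo and Tseng[8] proved linear convergence with a factor that depends on the instance. The explicit bounds of Beck and Tetruashvili[2] for cyclic methods, and of Richtárik and Takáč[10] for parallel ones, involve smoothness constants together with a distance to the optimum or a modulus of strong convexity. Sun and Ye[11] showed that cyclic methods can really slow down with the dimension. For sums of exponentials, Mukherjee, Rudin and Schapire[9] bounded the iterations of AdaBoost polynomially in $1/\varepsilon$ and the norm of a reference solution. Closest in spirit, Diakonikolas, Li, Padmanabhan and Song[4] obtained scale-free relative error bounds for least squares with non-negative data. Their scale-free bound is polynomial in $1/\varepsilon$, and their linear rate involves an error-bound constant of the instance. The linear rates below hold from the first iteration and contain no quantity other than $\beta$.

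The next section describes the model, Algorithm A0 and its sequential version A1. Section 3 proves the main inequality. Section 4 derives the rates and an operation count. Section 5 gives worst-case examples.

## 2. Modeling of Search Problem and Algorithms

We use the model of [5].

- (1) The arcs of a network are numbered $1,\dots,n$. The target takes path $l=(l(1),\dots,l(m_l))$ from a finite set $\Omega$ with probability $\pi(l)>0$. No path repeats an arc, and every arc lies on some path. We put $m=\max_l m_l$ and $N=\sum_l m_l$.
- (2) A plan is an element of $\Phi_M=\{\varphi\ge0: |\varphi|\le M\}$, where $|\varphi|=\sum_k\varphi_k$ and $M>0$.
- (3) A target on arc $k$ is detected with probability $1-e^{-\alpha_k\varphi_k}$, where $\alpha_k>0$. First detection there yields $V_k>0$. Effort there costs $C_k\ge0$ per unit.
- (4) Values do not increase along any path.

We measure assumption (4) by a number $\beta\in(0,1]$ such that
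$$V_{l(j+1)}\le\beta V_{l(j)},\qquad l\in\Omega,\ 1\le j<m_l. \tag{1}$$
One may take $\beta<1$ exactly when the values decrease strictly along every path.

Put $V_{l(m_l+1)}=0$ and $w_{l,j}=V_{l(j)}-V_{l(j+1)}$. The expected reward is the concave function
$$R(\varphi)=\sum_{l}\pi(l)\sum_{j=1}^{m_l}w_{l,j}\Big\{1-\exp\Big(-\sum_{h\le j}\alpha_{l(h)}\varphi_{l(h)}\Big)\Big\}-\sum_kC_k\varphi_k. \tag{2}$$
Let $\varphi^*$ maximize $R$ on $\Phi_M$, and put $R^*=R(\varphi^*)$. We call $R^*-R(\varphi)$ the *gap* of $\varphi$. As in [5], write
$$\partial R/\partial\varphi_k=A_k(\varphi)e^{-\alpha_k\varphi_k}-C_k,$$
where $A_k(\varphi)>0$ does not depend on $\varphi_k$.

We never use the adjacency of arcs, so a path may be any sequence of distinct arcs. Permuting arcs of equal value within a path does not change (2). We may therefore assume that $V_1\ge\dots\ge V_n$ and that every path is an increasing sequence.

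Without its stopping test, **Algorithm A0** is as follows, where $[x]^+=\max\{x,0\}$.

(Step1) Choose $\varphi^0\in\Phi_M$ and set $i=0$. The choice in [5] is $\varphi^0=0$.

(Step2) Compute
$$\psi_k=\frac1{\alpha_k}\Big[\log\frac{A_k(\varphi^i)}{\mu+C_k}\Big]^+,\qquad k=1,\dots,n. \tag{3}$$
Take $\mu=0$ if this gives a finite $\psi$ with $|\psi|\le M$. Otherwise take $\mu>0$ with $|\psi|=M$.

(Step3) Let $\varphi^{i+1}$ maximize $R$ on the segment from $\varphi^i$ to $\psi$, which may be prolonged within $\Phi_M$. Increase $i$ by one and return to (Step2).

**Algorithm A1** makes two changes, in the manner of Brown[3] and the Gauss–Seidel method. In (3), $A_k$ is evaluated at $(\psi_1,\dots,\psi_{k-1},\varphi^i_k,\dots,\varphi^i_n)$. The line search is replaced by $\varphi^{i+1}=\psi$.

A suitable $\mu$ exists in both algorithms. Indeed, $|\psi|$ is continuous in $\mu>0$ and vanishes for large $\mu$. As $\mu\downarrow0$, it tends to its value at $0$ if all costs are positive. If some $C_k=0$, it tends to infinity, because $A_k$ is bounded away from zero on bounded sets. When several multipliers qualify, any of them may be used.

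## 3. Contraction Property of a Sweep

In this section $\beta<1$. For $x,y>0$, define
$$D(x,y)=x\log(x/y)-x+y.$$
Let $D^+(x,y)$ equal $D(x,y)$ if $x>y$ and zero otherwise. Both functions are homogeneous of degree one, and $y\,\partial D^+/\partial y=-[x-y]^+$. Taylor's formula in $x$ gives
$$\frac{(x-y)^2}{2\max\{x,y\}}\le D(x,y)\le\frac{(x-y)^2}{2\min\{x,y\}}. \tag{4}$$

**Lemma 1** *Let $0<v<1$, $w=1-v$, $\sigma,\tau\in(0,1]$ and $t=w+v\tau$. For every $z>0$,*
$$f(z):=\frac{v^2}{w}D(\sigma,\tau)+w(z-1)-(t-v\sigma)\log z+vD^+(\sigma,z)-D^+(t,z)\ge0.$$

**Proof.** Note that $\tau\le t\le1$ and
$$zf'(z)=wz+v\min\{\sigma,z\}-\min\{t,z\}.$$

Suppose first that $t\ge\sigma$. Then $f$ is minimized at
$$z_0=(t-v\sigma)/w=1+v(\tau-\sigma)/w.$$
Since $z_0\ge t$, both $D^+$ terms vanish there, and
$$f(z_0)=(v^2/w)D(\sigma,\tau)-wD(z_0,1).$$
We have $\max\{\sigma,\tau\}\le t\le\min\{z_0,1\}$, so (4) gives
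$$wD(z_0,1)\le\frac{v^2(\tau-\sigma)^2}{2wt}\le\frac{v^2}{w}D(\sigma,\tau).$$

Suppose next that $t\le\sigma$. Then $f$ is constant on $(0,t]$ and non-decreasing afterwards. Its minimum is
$$f(t)=(v^2/w)D(\sigma,\tau)+vD(\sigma,1)-D(t,1).$$
Regard this as a function of $\tau$, with $t=w+v\tau$. While $t\le\sigma$, we have $\sigma-\tau\ge t-\tau=w(1-\tau)$, and the derivative is
$$-\frac{v^2(\sigma-\tau)}{w\tau}+v\log\frac1t\le v\Big(\log\frac1t-\frac{1-t}{\tau}\Big)\le0.$$
The last step uses $\log(1/t)\le(1-t)/t$. Thus raising $\tau$ until $t=\sigma$ does not increase the minimum, and the first case then applies. **Q.E.D.**

Now fix one path and label its arcs $1,\dots,p$, with values $V_j$ and differences $w_j$. A plan determines the vector $a\in(0,1]^p$ of non-detection probabilities on these arcs. Write
$$a_{[j]}=a_1\cdots a_j,\qquad F(a)=\sum_jw_ja_{[j]},\qquad T_j(a)=\sum_{h\ge j}w_ha_{j+1}\cdots a_h,$$
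where empty products equal one. Then
$$T_p(a)=V_p,\qquad T_j(a)=w_j+a_{j+1}T_{j+1}(a)\le V_j\quad(j<p). \tag{5}$$
The path contributes $\pi(l)(V_1-F(a))$ to $R$.

**Lemma 2** *Let $a,b,c\in(0,1]^p$ and $g_j=b_{[j]}T_j(a)$. Then*
$$\beta F(a)+(1-\beta)F(c)-F(b)\ge\sum_jg_j\Big\{\beta\log\frac{a_j}{b_j}+(1-\beta)\log\frac{c_j}{b_j}\Big\}. \tag{6}$$

**Proof.** Put $T_j=T_j(a)$, $z_j=c_{[j]}/b_{[j]}$ and $g_{p+1}=0$. Changing $a$ into $b$ one coordinate at a time gives $F(a)-F(b)=\sum_jb_{[j-1]}(a_j-b_j)T_j$. Hence
$$F(a)-F(b)-\sum_jg_j\log(a_j/b_j)=\sum_jb_{[j-1]}T_jD(b_j,a_j). \tag{7}$$
Summation by parts gives
$$F(c)-F(b)-\sum_jg_j\log(c_j/b_j)=\sum_j\big\{w_jb_{[j]}(z_j-1)-(g_j-g_{j+1})\log z_j\big\}.$$
The term $j=1$ on the right of (7) is non-negative. It is therefore enough to show $\sum_jE_j\ge0$, where
$$E_j=\frac{\beta}{1-\beta}b_{[j]}T_{j+1}D(b_{j+1},a_{j+1})+w_jb_{[j]}(z_j-1)-(g_j-g_{j+1})\log z_j$$
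and the first term is omitted for $j=p$.

A single $E_j$ may be negative, so we introduce the potential
$$\Psi_j=D^+(g_j,V_jc_{[j-1]}),\qquad\Psi_{p+1}=0.$$
We have $\Psi_1=0$ because $g_1\le V_1$. We also have $\Psi_j\le D^+(g_j,V_jc_{[j]})$ because $c_j\le1$.

For $j<p$, apply Lemma 1 with
$$v=\frac{V_{j+1}}{V_j},\qquad\sigma=\frac{b_{j+1}T_{j+1}}{V_{j+1}},\qquad\tau=\frac{a_{j+1}T_{j+1}}{V_{j+1}}.$$
By (5), $t=T_j/V_j$. After division by $b_{[j]}V_j$, the quantities $g_j$, $g_{j+1}$ and $\Psi_{j+1}$ become $t$, $v\sigma$ and $vD^+(\sigma,z_j)$, and $\Psi_j$ becomes at most $D^+(t,z_j)$. The first term of $E_j$ becomes $\beta vD(\sigma,\tau)/(1-\beta)$, which is at least $(v^2/w)D(\sigma,\tau)$ by (1). Consequently
$$E_j+\Psi_{j+1}-\Psi_j\ge b_{[j]}V_jf(z_j)\ge0.$$
For $j=p$, we have $E_p=b_{[p]}V_pD(1,z_p)\ge\Psi_p$. Summing over $j$ gives $\sum_jE_j\ge\Psi_1=0$. **Q.E.D.**

We state the consequence in a form that also covers search with time information. Partition the arcs into ordered blocks so that every path visits blocks in strictly increasing order. Let $\Phi$ be a product of closed convex sets of non-negative efforts, one for each block. A *sweep* maximizes $R$ over each block in turn, keeping the other blocks at their current values. We assume that these maxima are attained.

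**Theorem 1** *Suppose that (1) holds with $\beta<1$. If a sweep takes $\varphi\in\Phi$ to $\psi$, then for every $\chi\in\Phi$,*
$$R(\psi)\ge\beta R(\varphi)+(1-\beta)R(\chi).$$

**Proof.** On each path, let $a,b,c$ correspond to $\varphi,\psi,\chi$. Write $g_{l,j}$ for the numbers of Lemma 2 on path $l$. Just after the block of arc $k$ has been updated, $\partial R/\partial\varphi_k$ equals
$$G_k=\alpha_k\sum_{(l,j):\,l(j)=k}\pi(l)g_{l,j}-C_k.$$
Adding the first-order optimality conditions of all blocks gives
$$\sum_kG_k(\psi_k-\xi_k)\ge0,\qquad\xi\in\Phi. \tag{8}$$
Take $\xi=\beta\varphi+(1-\beta)\chi$. For $k=l(j)$, the expression in braces in (6) equals $\alpha_k(\psi_k-\xi_k)$. Multiply (6) by $\pi(l)$, sum over $l$ and include the costs. This gives
$$R(\psi)-\beta R(\varphi)-(1-\beta)R(\chi)\ge\sum_kG_k(\psi_k-\xi_k)\ge0.\qquad\textbf{Q.E.D.}$$

## 4. Rates of Methods for Optimal Solution

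### 4.1 The sequential method

Put $L_\mu(\varphi)=R(\varphi)-\mu|\varphi|$, which is the expected reward for costs $C_k+\mu$. For fixed $\mu$, (Step2) of A1 is a sweep for $L_\mu$ on the non-negative orthant, with single arcs as blocks.

**Theorem 2** *If (1) holds with $\beta<1$, then from any $\varphi^0\in\Phi_M$, Algorithm A1 satisfies*
$$R^*-R(\varphi^{i+1})\le\beta\,\{R^*-R(\varphi^i)\}.$$
*In particular, $R(\varphi^i)\ge(1-\beta^i)R^*$ when $\varphi^0=0$.*

**Proof.** Apply Theorem 1 to $L_\mu$ with $\chi=\varphi^*$, where $\mu$ is the multiplier of this iteration. Since $|\varphi^i|,|\varphi^*|\le M$, we obtain
$$R(\varphi^{i+1})\ge\beta R(\varphi^i)+(1-\beta)R^*+\mu(|\varphi^{i+1}|-M).$$
The last term vanishes by the choice of $\mu$. **Q.E.D.**

The detection probability criterion has constant values, so that $\beta=1$. The next theorem covers this case. Like Washburn[12], we bound the gap by first-order information. We then compare that bound with the progress of the sweep.

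**Theorem 3** *Consider sweeps as in Section 3, with values only assumed to be non-increasing along paths. Suppose that $0\in\Phi$, that $R$ attains its maximum $R_\Phi$ on $\Phi$, and that $\varphi^0\in\Phi$ has $R(\varphi^0)\ge0$. After $i\ge1$ sweeps,*
$$R_\Phi-R(\varphi^i)\le37\,m\,R_\Phi/i.$$

**Proof.** Sweeps do not decrease $R$, so we may assume $R_\Phi>0$. Consider one sweep from $\varphi$ to $\psi$ and put $\Delta=R(\psi)-R(\varphi)$. Let $\chi$ be optimal, and define $a,b,c$ as before. Inequality (8) remains valid.

Give each pair $(l,h)$ the weight $\pi(l)w_{l,h}$, and let $\langle\cdot\rangle$ denote the weighted sum over pairs. For one pair, put
$$u_j=b_1\cdots b_j\,a_{j+1}\cdots a_h,\qquad0\le j\le h.$$
Let $\bar u$ and $\underline u$ be the largest and smallest of these numbers, and put $\delta=\sqrt{\bar u}-\sqrt{\underline u}$. Note that $g_{l,j}$ is the sum over $h\ge j$ of $w_{l,h}$ times the number $u_j$ of the pair $(l,h)$.

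Use (8) with $\xi=\varphi$, then the standard bound $D(x,y)\ge(\sqrt x-\sqrt y)^2$, and then the Cauchy–Schwarz inequality. This gives
$$\Delta\ge\Big\langle\sum_{j=1}^hD(u_j,u_{j-1})\Big\rangle\ge\langle\delta^2\rangle/m. \tag{9}$$
With $\xi=\chi$, inequality (8) gives
$$R_\Phi-R(\psi)\le\Big\langle b_{[h]}-c_{[h]}+\sum_{j=1}^hu_j\log(c_j/b_j)\Big\rangle. \tag{10}$$
Since $u_j\le\min\{\bar u,b_{[j]}\}$ and $b_{[h]}=u_h\le\bar u$,
$$\sum_ju_j\log\frac1{b_j}\le\int_{b_{[h]}}^1\min\{\bar u,x\}\frac{dx}x=\bar u-\bar u\log\bar u-b_{[h]}.$$
Moreover,
$$\sum_ju_j\log c_j-c_{[h]}\le\underline u\log c_{[h]}-c_{[h]}\le\underline u\log\underline u-\underline u.$$
The expression inside the brackets in (10) is therefore at most
$$\int_{\underline u}^{\bar u}\log\frac1x\,dx\le\int_{\sqrt{\underline u}}^{\sqrt{\bar u}}4(1-y)\,dy\le4\delta\big(1-\sqrt{b_{[h]}}\big)+2\delta^2.$$
Here we used $y\log(1/y)\le1-y$ and $\underline u\le b_{[h]}\le\bar u$.

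By (2) and $\psi/2\in\Phi$,
$$\big\langle(1-\sqrt{b_{[h]}})^2\big\rangle=2R(\psi/2)-R(\psi)\le2R_\Phi.$$
Hence (9), (10) and the Cauchy–Schwarz inequality yield
$$R_\Phi-R(\psi)\le4\sqrt{2m\Delta R_\Phi}+2m\Delta.$$
Let $\varepsilon_i=1-R(\varphi^i)/R_\Phi\in[0,1]$. Because $4\sqrt2/6+1/18<1$, the last inequality forces $\varepsilon_{i-1}-\varepsilon_i\ge\varepsilon_i^2/(36m)$. As long as $\varepsilon_i>0$, it follows that
$$1/\varepsilon_i-1/\varepsilon_{i-1}\ge1/(36m+\varepsilon_i)\ge1/(37m).$$
Summing proves the theorem. **Q.E.D.**

Algorithm A1 solves an equation for $\mu$ at each iteration. An outer bisection avoids exact root finding. We count each arithmetic operation, comparison, exponential and logarithm as one operation.

**Corollary 1** *Let $0<\varepsilon<1$. A plan $\varphi\in\Phi_M$ with $R(\varphi)\ge(1-\varepsilon)R^*$ can be computed in $O(NI\log(2n/\varepsilon))$ operations, where*
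$$I=\min\Big\{\frac{\log(2/\varepsilon)}{1-\beta},\ \frac m\varepsilon\Big\}$$
*and the first entry is infinite for $\beta=1$.*

**Proof.** A sweep takes $O(N)$ operations: compute all $T_j(a)$ by (5), and then maintain the products $b_{[j]}$ while updating the arcs.

Let $e_k$ be the unit vectors, and compute $\rho=\max_k\max_{0\le x\le M}R(xe_k)$ in closed form. Since $R(\varphi)\le\sum_kR(\varphi_ke_k)$, we have $\rho\le R^*\le n\rho$. If $\rho=0$, return the zero plan.

For $\mu>0$, Theorems 1 and 3 show that $O(I)$ sweeps from zero give a plan $\psi(\mu)$ with $L_\mu(\psi(\mu))\ge(1-\varepsilon/2)\max_{\varphi\ge0}L_\mu(\varphi)$. The maximum is at least $[R^*-\mu M]^+$. Thus $R(\psi(\mu))\ge\mu|\psi(\mu)|$ and
$$R(\psi(\mu))\ge(1-\varepsilon/2)R^*+\mu(|\psi(\mu)|-M). \tag{11}$$
Put $\underline\mu=\varepsilon\rho/(2M)$ and $\bar\mu=2n\rho/M$. We have $|\psi(\bar\mu)|\le M$. Otherwise, by concavity, scaling this plan down to total $M$ would give a reward of at least $\bar\mu M>R^*$.

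If $|\psi(\underline\mu)|\le M$, return $\psi(\underline\mu)$, which suffices by (11). If not, $\lceil\log_2(4n/\varepsilon)\rceil$ bisections find $\mu_1<\mu_2\le\mu_1+\underline\mu$ with $|\psi(\mu_1)|>M\ge|\psi(\mu_2)|$. No monotonicity in $\mu$ is needed for this. Return the convex combination of these two plans that has total $M$. By concavity and (11), its reward is at least
$$(1-\varepsilon/2)R^*-(\mu_2-\mu_1)M\ge(1-\varepsilon)R^*.\qquad\textbf{Q.E.D.}$$

**Corollary 2** *Consider search with time information over $m\ge2$ periods and finitely many cells, with exponential detection, divisible effort, a budget for each period and any distribution of trajectories. Let a pass re-optimize periods $1,\dots,m$ in order, as in [3, 13].*

(i) *If detection in period $t$ is worth $\beta^t$ with $\beta<1$, each pass multiplies the gap by at most $\beta$.*

(ii) *For the expected detection time truncated at $m+1$, each pass multiplies the gap by at most $1-1/m$.*

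(iii) *For the detection probability, the relative error after $i$ passes is at most $37m/i$.*

**Proof.** Regard pairs (cell, period) as arcs, trajectories as paths and periods as blocks. For (i), apply Theorem 1. For (ii), apply it with values $m+1-t$, whose successive ratios are at most $1-1/m$. For (iii), apply Theorem 3 with unit values and zero costs. **Q.E.D.**

### 4.2 The simultaneous method

For a current plan $\varphi$, define the separable concave function
$$S(d)=\sum_k\{R(\varphi+d_ke_k)-R(\varphi)\}.$$
By the Kuhn–Tucker conditions, the plan $\psi$ of Algorithm A0 maximizes $S(\psi-\varphi)$ on $\Phi_M$. We compare $S$ with $R$ in both directions. This scheme is familiar from relatively smooth optimization[7], and our task is to find constants that depend only on $\beta$.

**Lemma 3** *Suppose that (1) holds with $\gamma=1-\beta>0$, and put $s=\gamma/4$ and $\theta=\gamma/10$. If $\varphi\ge0$ and $\varphi+d\ge0$, then*

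(i) $S(sd)\ge s\{R(\varphi+d)-R(\varphi)\}$,

(ii) $R(\varphi+\theta d)-R(\varphi)\ge\theta S(d)$.

**Proof.** The costs cancel, so it is enough to treat one path. Let $a$ correspond to $\varphi$, and put
$$r_j=e^{-\alpha_jd_j},\qquad q_j=w_ja_{[j]},\qquad Q_j=\sum_{h\ge j}q_h=a_{[j]}T_j(a).$$
From $T_j\le V_j$, $w_j\ge\gamma V_j$ and $a_jr_j\le1$, we get
$$Q_j\le q_j/\gamma,\qquad Q_j\max\{1,r_j\}\le(\beta/\gamma)q_{j-1}\quad(j\ge2\text{ in the latter}). \tag{12}$$
We shall deduce from (12) alone that
$$\sum Q_j(1-r_j^s)\ge s\sum q_j(1-r_{[j]}),\qquad\sum q_j(1-r_{[j]}^\theta)\ge\theta\sum Q_j(1-r_j).$$
These are the contributions of the path to (i) and (ii).

For any sequence with $\zeta_0=0$, we have $\sum q_j\zeta_j=\sum Q_j(\zeta_j-\zeta_{j-1})$. Put $x_j=\log r_j$, $y_j=x_1+\dots+x_j$ and $H(x)=e^x-1-x$. Then $\sum q_jy_j=\sum Q_jx_j$, and for every $\lambda$,
$$\sum q_jH(\lambda y_j)=\sum Q_jH(\lambda x_j)+\sum Q_j(e^{\lambda y_{j-1}}-1)(e^{\lambda x_j}-1). \tag{13}$$
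For $0<\lambda<1$ and $0\le P<1$, we also have
$$1-(1-P)^\lambda\ge\lambda P+\frac{1-\lambda}2P\{1-(1-P)^\lambda\}. \tag{14}$$
Indeed, the power series on the left begins with $\lambda P$, and its successive coefficients have ratios $(k-\lambda)/(k+1)\ge(1-\lambda)/2$.

(i) We must show $\sum Q_jH(sx_j)\le s\sum q_jH(y_j)$. Split $y_j$ into $\max\{y_j,0\}$ and $\min\{y_j,0\}$. The increments of each part are at most $[x_j]^+$, so (12) holds for each part. By convexity of $H$, it suffices to prove
$$\sum Q_jH(\lambda x_j)\le\lambda\sum q_jH(y_j),\qquad\lambda=2s=\gamma/2, \tag{15}$$
when all $y_j$ have one sign.

If all $y_j\ge0$, then $|x_j|\le\max\{y_j,y_{j-1}\}$, and so $H(\lambda x_j)\le\lambda^2\{H(y_j)+H(y_{j-1})\}$. Now (12) gives (15), because $\lambda^2(1+\beta)/\gamma\le\lambda$.

If all $y_j\le0$, put $P_j=1-e^{y_j}$. When $x_j>0$, we have $x_j\le-y_{j-1}$, and (12) gives
$$Q_j(e^{\lambda x_j}-1)\le\lambda Q_jr_j(1-e^{-x_j})\le\frac\beta2q_{j-1}P_{j-1}\le\frac{1-\lambda}2q_{j-1}P_{j-1}.$$
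When $x_j\le0$, the left side is non-positive. By (13) and (14),
$$\sum Q_jH(\lambda x_j)\le\sum q_j\{H(\lambda y_j)+1-e^{\lambda y_j}-\lambda P_j\}=\lambda\sum q_jH(y_j).$$

(ii) Factor $r_j$ as $\max\{r_j,1\}\cdot\min\{r_j,1\}$. For $Z\ge1\ge Z'$, we have $1-ZZ'\ge(1-Z)+(1-Z')$, with equality if either number is one. So we may treat the two factors separately.

Suppose that all $r_j\ge1$. Put $X=\sum Q_jH(x_j)$ and $Y=\sum q_jH(\theta y_j)$. We must show $Y\le\theta X$. For $u\ge0$, we have $e^u-1\le H(u)+\sqrt{2H(u)}$. Since $H(x_j)=D(1,r_j)$, inequality (4) gives $r_j-1\le\sqrt{2r_jH(x_j)}$. Hence
$$(e^u-1)(r_j^\theta-1)\le\theta\big\{r_jH(u)+2\sqrt{r_jH(u)H(x_j)}\big\}.$$
Insert this into (13) with $\lambda=\theta$ and $u=\theta y_{j-1}$. By (12) and the Cauchy–Schwarz inequality,
$$Y\le\theta^2X+(\theta\beta/\gamma)Y+2\theta\sqrt{\beta XY/\gamma}.$$
If $Y>\theta X$, division by $Y$ gives $1\le\theta/\gamma+2\sqrt{\theta/\gamma}$. This is false, since $\theta/\gamma=1/10$.

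Suppose that all $r_j\le1$, and now put $P_j=1-r_j$. By (14),
$$1-r_j^\theta\ge\eta_j:=\theta P_j(1+2P_j/5).$$
Let $\zeta_j=1-\prod_{h\le j}(1-\eta_h)$. Then $\zeta_j\le1-r_{[j]}^\theta$ and $\zeta_j-\zeta_{j-1}=\eta_j(1-\zeta_{j-1})$. As in the usual proof of Hardy's inequality,
$$\gamma\sum Q_j\zeta_j^2\le\sum q_j\zeta_j^2=\sum Q_j(\zeta_j^2-\zeta_{j-1}^2)\le2\sum Q_j\eta_j\zeta_j.$$
The Cauchy–Schwarz inequality now gives
$$\sum Q_j\eta_j\zeta_j\le\frac2\gamma\sum Q_j\eta_j^2\le\frac{49}{125}\theta\sum Q_jP_j^2.$$
Since $49/125<2/5$, we conclude that
$$\sum q_j\zeta_j\ge\sum Q_j\eta_j(1-\zeta_j)\ge\theta\sum Q_jP_j.\qquad\textbf{Q.E.D.}$$

**Theorem 4** *If (1) holds with $\beta<1$, then from any $\varphi^0\in\Phi_M$, Algorithm A0 satisfies*
$$R^*-R(\varphi^{i+1})\le\Big\{1-\frac{(1-\beta)^2}{40}\Big\}\{R^*-R(\varphi^i)\}.$$

**Proof.** Put $\varphi=\varphi^i$. The line search, Lemma 3(ii), the optimality of $\psi$ and Lemma 3(i) give
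$$R(\varphi^{i+1})-R(\varphi)\ge\theta S(\psi-\varphi)\ge\theta S(s(\varphi^*-\varphi))\ge\theta s\{R^*-R(\varphi)\}.\qquad\textbf{Q.E.D.}$$

## 5. Worst-Case Examples

### 5.1 A single path

**Theorem 5** *Fix $0<\beta<1$ and $i\ge1$. Consider the supremum of*
$$\frac{R^*-R(\varphi^i)}{R^*-R(\varphi^0)}$$
*over all problems satisfying (1) and all non-optimal $\varphi^0\in\Phi_M$. For A1 it equals $\beta^i$. For A0 it is at least $\{4\beta/(1+\beta)^2\}^i$.*

**Proof.** Take one path of $p$ arcs, with $\alpha_j=1$, $V_j=\beta^{j-1}$ and $M=1$. For $0<\eta<1/p$, put $\varphi^*=(\eta,\dots,\eta)$ and $C_j=A_j(\varphi^*)e^{-\eta}$. The gradient of $R$ vanishes at $\varphi^*$, so this plan is optimal.

Write $\varphi=\varphi^*+\eta^2x$ and $y_j=x_1+\dots+x_j$. As $\eta\to0$,
$$\eta^{-4}\{R^*-R(\varphi)\}=\eta^{-4}\sum_jw_je^{-j\eta}H(-\eta^2y_j)\longrightarrow\frac12\sum_jw_jy_j^2=\frac12x^\top Bx$$
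locally uniformly. Here $B_{jh}=V_{\max\{j,h\}}$, and $B$ is positive definite. All these functions are convex, so their minimizers along converging lines converge. For bounded $x$ and small $\eta$, the coordinate maximizers of $R$ are thus $\eta+O(\eta^2)$. Both algorithms then use $\mu=0$, and no truncation occurs in (3). It is enough to examine $i$ iterations on the limiting quadratic function.

For A1, define $o_j=x_j+\beta o_{j+1}$ with $o_{p+1}=0$. Then
$$x^\top Bx=\sum_jV_j(o_j^2-\beta^2o_{j+1}^2)=o_1^2+(1-\beta)\sum_{j\ge2}V_jo_j^2.$$
A sweep produces a vector $\tilde x$ whose partial sums satisfy $V_j\tilde y_j+\sum_{h>j}V_hx_h=0$. That is, $\tilde y_j=-\beta o_{j+1}$. Therefore
$$\tilde x^\top B\tilde x=\beta\,(x^\top Bx-o_1^2).$$
The sweep is linear, so requiring $o_1=0$ before each of the first $i$ sweeps imposes $i$ homogeneous linear conditions on the initial vector. For $p=i+1$, they have a non-zero solution, which gives the ratio $\beta^i$. Theorem 2 is the matching upper bound.

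For A0, change to the variables $\sqrt{V_j}\,x_j$. The algorithm becomes steepest descent for the matrix $(\beta^{|j-h|/2})$. As $p\to\infty$, its extreme eigenvalues $\lambda_+$ and $\lambda_-$ tend to $\kappa$ and $1/\kappa$, where $\kappa=(1+\sqrt\beta)/(1-\sqrt\beta)$ (Kac, Murdock and Szegő[6]). In particular, $\lambda_++\lambda_->2$ for large $p$.

We use the classical zigzag of steepest descent[1]. Start where the gradient is the sum of unit eigenvectors for $\lambda_+$ and $\lambda_-$. The exact step is $2/(\lambda_++\lambda_-)<1$, so it lies inside the searched segment. It multiplies the two gradient components by $\mp(\lambda_+-\lambda_-)/(\lambda_++\lambda_-)$, and the same then happens at every iteration. Each iteration multiplies the gap by the square of this number, which tends to $4\beta/(1+\beta)^2$. **Q.E.D.**

### 5.2 Comparison of iteration counts

Let $0<\varepsilon\le1/2$. In the worst case over problems and initial plans, A1 needs exactly $\lceil\log\varepsilon/\log\beta\rceil$ iterations to reduce the gap by a factor $\varepsilon$. Since
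$$\frac{4\beta}{(1+\beta)^2}=1-\Big(\frac{1-\beta}{1+\beta}\Big)^2,$$
the corresponding number for A0 is $\Theta((1-\beta)^{-2}\log(1/\varepsilon))$ for $1/2\le\beta<1$. Table 1 evaluates the bounds of Theorems 2, 4 and 5.

Table 1: Worst-case numbers of iterations for $\varepsilon=10^{-6}$

| $\beta$ | A1, exact | A0, lower bound | A0, upper bound |
|---|---|---|---|
| 0.50 | 20 | 118 | 2,204 |
| 0.80 | 62 | 1,113 | 13,809 |
| 0.95 | 270 | 21,007 | 221,042 |

The lower bounds use specially chosen initial plans, and we do not claim them for $\varphi^0=0$. Letting $\beta\to1$ in Theorem 5 also shows that neither algorithm has a uniform contraction factor below one when values are only assumed to be non-increasing.

## 6. Conclusions

When the value of detection decays along every path by a ratio $\beta<1$, the number of iterations of the algorithm of [5] is bounded independently of the network, the path probabilities, the detection rates, the costs and the budget. Updating the arcs in order of value removes the line search and gives the exact worst-case contraction factor $\beta$. The proof reduces to an inequality on a single path, so it also applies to the classical algorithms for exponential search with time information.

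Two questions remain. The exact worst-case factor of A0 lies between $4\beta/(1+\beta)^2$ and $1-(1-\beta)^2/40$, and we have not determined it. We also do not know the best dependence on $m$ in Theorem 3.
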